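# Sharp Regularity Thresholds for Constraint Sets with Linear Tangent Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Le and Motreanu studied minimization on a subset $S$ of a Banach space by means of a tangential Palais–Smale condition and of operators $A_v$ whose null spaces are tangent to $S$. We determine when feasible curves, the mountain pass theorem and a reduction to manifolds can be added to their results. We assume that $S$ is closed, that each $A_v$ is a bounded surjection whose null space is complemented and equals the tangent cone, and that $v\mapsto A_v$ has locally a concave modulus of continuity $\omega$.

In an infinite-dimensional space with the Radon–Nikodým property, all such sets are unions of integral manifolds if and only if $\omega$ is Lipschitz. For any other modulus there is an example with two-dimensional tangent cones that contains no $C^1$ surface. In every infinite-dimensional space, feasible curves and the mountain pass theorem (for $C^1$ or continuous convex costs) are guaranteed if and only if $\omega$ satisfies Osgood's condition. Otherwise $S$ can be totally disconnected although all its tangent cones are nonzero.

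**Key words** constraints · tangent cone · Palais–Smale condition · Frobenius theorem · Osgood condition

## 1. Introduction

Consider the constrained problem

$$\text{(P)}\qquad \inf_{v\in S}\Phi(v),$$

where $S$ is a nonempty closed subset of a real Banach space $X$. Le and Motreanu [9] approached (P) through the tangent cones $T_vS$. For lower semicontinuous costs bounded below, they derived existence of minimizers and coercivity from a Palais–Smale condition stated on these cones. They also proved a multiplier rule under a hypothesis (H), which attaches to every $v\in S$ a densely defined closed operator $A_v$ with closed range and with null space $N(A_v)\subset T_vS$.

Their model case is a regular level set of a $C^1$ map $G$, where $A_v=G'(v)$ and $N(A_v)=T_vS$. Much more is true on such a set, which suggests three improvements of the general theory. Can tangent vectors be replaced by feasible curves? Does the Palais–Smale condition of [9] produce minimax critical points as well as minimizers? Can $S$ be decomposed into manifolds with the same tangent spaces, as in the Lagrange multiplier rule of [9, Section 6]?

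The inclusion in (H) alone says nothing about these questions, since $A_v=I$ satisfies it for any set. We therefore keep the first-order features of the model case: $A_v$ is a bounded surjection, $N(A_v)$ is complemented, and $N(A_v)=T_vS$. The answers then depend on the modulus of continuity $\omega$ of $v\mapsto A_v$, through two different thresholds.

The first threshold is Lipschitz continuity. If $\omega(s)=O(s)$ and $X$ has the Radon–Nikodým property, a $C^1$ manifold contained in $S$, with tangent spaces $T_vS$, passes through every point of $S$. No involutivity assumption is needed. Our main example shows that no weaker modulus suffices in any infinite-dimensional space: all tangent cones can be planes while $S$ contains no $C^1$ surface (Theorem 4.1). This happens even for moduli such as $s\log\log(1/s)$, for which $S$ would be a manifold if the codimension were finite.

The second threshold is Osgood's condition $\int_0^1 ds/\omega(s)=\infty$. It gives feasible curves, and the mountain pass theorem for $C^1$ or continuous convex costs. When it fails, as it does for $\omega(s)=s^\alpha$ with $0<\alpha<1$, the mountain pass theorem fails already in the plane. In every infinite-dimensional space, $S$ can then be totally disconnected with nonzero tangent cones (Theorem 5.1). There is also a problem (P) to which the existence, coercivity and multiplier theorems of [9] all apply, whose feasible set is connected but becomes totally disconnected when the minimizer is removed (Theorem 6.1).

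Three lines of earlier work are closest to ours. Characterizations of manifolds by tangent cones in $\mathbb R^n$ are given by Bigolin and Greco [2], who also trace their history, and by Ghomi and Howard [5]. Frobenius theorems for involutive Lipschitz and log-Lipschitz subbundles on finite-dimensional manifolds are due to Simić [15] and Yao [16]. Finally, Godunov [6] and Hájek and Johanis [7] constructed continuous differential equations without solutions, and Shkarin [14] showed that Osgood's condition is sharp for existence in spaces having a complemented subspace with an unconditional basis. These equations are posed on the whole space. Here we must control the entire tangent cone of a closed set at every point, and exclude surfaces in one case and all nontrivial connected subsets in the other.

Lemma 2.2 below is the classical viability argument of Nagumo [12] and Martin [11], and Theorem 3.1 combines it with the critical point theory of [3, 4]. Our two constructions use the fact that a tangent cone does not detect oscillations in a noncompact set of directions, which Ponomarev and Turowska [13] exploited for Lipschitz curves. To our knowledge, Theorem 2.3(b) and Theorems 4.1, 5.1 and 6.1 are new.

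Section 2 contains the positive results on curves and manifolds, and Section 3 treats the mountain pass theorem. The two constructions occupy Sections 4 and 5. Section 6 returns to problem (P) and collects the resulting equivalences.

## 2. Existence of Feasible Curves and Integral Manifolds

The tangent cone $T_vS$ consists of all limits of $(v_n-v)/t_n$ with $v_n\in S$ and $t_n\to0^+$. As in [9], put

$$\Phi^D(u;z)=\limsup_{t\downarrow0,\ w\to0}\frac{\Phi(u+t(z+w))-\Phi(u)}{t}.$$

A point $u\in S$ is *critical* if $\Phi^D(u;z)\ge0$ for all $z\in T_uS$. Condition $(PS)_c$ on $S$ requires a convergent subsequence of every sequence $(u_n)\subset S$ such that $\Phi(u_n)\to c$ and $\Phi^D(u_n;z)\ge-\varepsilon_n\|z\|$ on $T_{u_n}S$, with $\varepsilon_n\to0$. We write (PS) if this holds for all $c$. By [9, Theorem 2.4], a lower semicontinuous $\Phi:X\to\mathbb R$ that is bounded below and satisfies (PS) on a nonempty closed set attains its minimum there at a critical point.

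DEFINITION 2.1. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is *Lipschitz* if $\omega(s)/s$ is bounded, and *Osgood* if $\int_0^1ds/\omega(s)=\infty$. A map $F$ is *$\omega$-continuous* if $\|F(v)-F(w)\|\le C\omega(\|v-w\|)$ for some constant $C$.

A modulus is subadditive and $\omega(s)/s$ is nonincreasing. Thus

$$\lambda\omega(s)\le\omega(\lambda s)\quad(0\le\lambda\le1),\qquad \omega(\lambda s)\le\lambda\omega(s)\quad(\lambda\ge1).\tag{2.1}$$

Bounded Lipschitz maps are $\omega$-continuous for every $\omega$. Our hypothesis, which implies (H), is the following.

**(H$_\omega$)** The set $S$ is nonempty and closed. There are a Banach space $Y$ and a locally $\omega$-continuous map $v\mapsto A_v$ from $S$ into $L(X,Y)$, with the operator norm, such that each $A_v$ is onto, $N(A_v)$ is complemented, and $N(A_v)=T_vS$.

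Fix $u\in S$, let $E=N(A_u)$, and identify $Y$ with a closed complement of $E$. For $v\in S$ near $u$, the operator $B(v)=-(A_v|_Y)^{-1}A_v|_E$ is defined, $B(u)=0$, and

$$T_vS=\{h+B(v)h:\ h\in E\}.\tag{2.2}$$

Choose $r>0$ so that $B$ is defined and $\omega$-continuous on $S_0=\{v\in S:\|v-u\|\le4r\}$, with $\|B\|\le1$ there.

Conversely, suppose $S\subset E\times Y$ is nonempty and closed, and each $T_vS$ is the graph of $B(v)$ for an $\omega$-continuous map $B:S\to L(E,Y)$. Then (H$_\omega$) holds with $A_v(h,w)=w-B(v)h$. All our examples have this form. Products carry the sum norm; none of the properties considered changes under equivalent renorming.

LEMMA 2.2. *Assume* (H$_\omega$), *and suppose that $\omega$ is Osgood or $\dim Y<\infty$. For $v\in S$ and $h\in E$ with $\|v-u\|\le r$ and $\|h\|\le r$, there is a $C^1$ curve $\xi:[0,1]\to S_0$ such that*

$$\xi'=h+B(\xi)h,\qquad \xi(0)=v.\tag{2.3}$$

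*If $\omega$ is Osgood, this curve is unique, the map $\Theta(v,h)=\xi(1)$ is continuous, and $\xi(t)=\Theta(v,th)$. If $\omega$ is Lipschitz, then $\Theta$ is Lipschitz.*

*Proof.* For $0<\varepsilon\le r$ we build a polygonal curve starting at $v$. Suppose it has reached a vertex $w\in S_0$ at time $t<1$. By (2.2), there are $0<\tau\le\min\{\varepsilon,1-t\}$ and $z$ with $\|z-h-B(w)h\|\le\varepsilon$ and $w+\tau z\in S$. Continue with velocity $z$ for time $\tau$.

The speed is at most $3r$, so all vertices remain in $S_0$. As $S_0$ is complete, we can pass to the limit at limit ordinals, and time $1$ is reached after countably many steps. The resulting Lipschitz curve satisfies, off a countable set,

$$\|\xi'(t)-h-B(\hat\xi(t))h\|\le\varepsilon,\qquad \|\hat\xi(t)-\xi(t)\|\le3r\varepsilon,\tag{2.4}$$

where $\hat\xi(t)\in S_0$ is the last vertex. Any uniform limit of such curves as $\varepsilon\to0$ lies in $S_0$ and solves (2.3).

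If $\dim Y<\infty$, a convergent subsequence exists. Indeed, the $E$-components converge to an affine path, and the Arzelà–Ascoli theorem applies to the $Y$-components.

Now let $\xi_1,\xi_2$ satisfy (2.4) with data $(v_1,h_1)$ and $(v_2,h_2)$. This includes exact solutions, with $\hat\xi=\xi$. The function $D=\|\xi_1-\xi_2\|+6r\varepsilon$ obeys

$$D(t)\le a+C\int_0^t\omega(D(s))\,ds,\qquad a=\|v_1-v_2\|+2\|h_1-h_2\|+(2+6r)\varepsilon.$$

Integrating this inequality gives $\int_a^{D(t)}ds/\omega(s)\le C$. For Osgood $\omega$, it follows that $\max D\to0$ as $a\to0$. This yields convergence of the polygonal curves, uniqueness and continuous dependence. For Lipschitz $\omega$ it gives $D\le C'a$. The identity $\xi(t)=\Theta(v,th)$ follows from uniqueness. □

An *integral manifold* of $S$ is a nonempty $C^1$ submanifold $M$ of $X$, contained in $S$, whose tangent space at each $v\in M$ is $T_vS$. Recall that $Y$ has the Radon–Nikodým property if and only if every Lipschitz curve in $Y$ is differentiable almost everywhere [1, Chapter 5]. Such a curve is then the integral of its derivative. Reflexive spaces have this property.

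THEOREM 2.3. *Assume* (H$_\omega$).

(a) *If $\omega$ is Osgood or $\dim Y<\infty$, every $z\in T_uS$ is the initial velocity of a $C^1$ curve in $S$ starting at $u$.*

(b) *If $\omega$ is Lipschitz and $Y$ has the Radon–Nikodým property, every $u\in S$ lies on an integral manifold, and any two such manifolds coincide near $u$.*

(c) *If $\omega$ is Osgood and $\dim Y<\infty$, then $S$ is a $C^1$ submanifold of $X$.*

*Proof.* Part (a) follows from Lemma 2.2 by rescaling time. For the other parts, take $u=0$ and write $\Theta(0,h)=h+g(h)$, with $g(h)\in Y$. We show that, for small $h,k\in E$,

$$g(h+k)-g(h)=\int_0^1B(\Theta(0,h+tk))k\,dt.\tag{2.5}$$

This implies that $g$ is $C^1$ near $0$ and that its graph there is an integral manifold.

In case (b), the curve $t\mapsto g(h+tk)$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, the velocity of $t\mapsto\Theta(0,h+tk)$ is tangent to $S$ and has $E$-component $k$. By (2.2), its $Y$-component is the integrand in (2.5). This proves (2.5).

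Any other integral manifold through $0$ is locally the graph of a $C^1$ map $\tilde g$ over $E$. The curve $t\mapsto th+\tilde g(th)$ solves (2.3), so $\tilde g=g$ near $0$.

In case (c), the origin is isolated in $S\cap Y$. Otherwise compactness would produce a unit vector in $Y\cap T_0S=\{0\}$. If $v=h+y\in S$ is small, then $\Theta(v,-h)$ is a small element of $S\cap Y$, so it is $0$. Reversing the curve gives $v=\Theta(0,h)$. Hence $S$ is the graph of $g$ near $0$. It follows that $\Theta(\Theta(0,h),tk)=\Theta(0,h+tk)$ for small $h,k$, and (2.3) gives (2.5). □

In case (b), gluing the local manifolds partitions $S$ into injectively immersed $C^1$ leaves. This is a converse to the passage from disjoint unions of manifolds to hypothesis (H) in [9, Section 6].

## 3. The Palais–Smale Condition and Mountain Passes

Under Osgood's condition, the existence theorem of [9] has a minimax counterpart.

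THEOREM 3.1. *Assume* (H$_\omega$) *with $\omega$ Osgood. Let $\Phi:X\to\mathbb R$ be $C^1$, or continuous and convex. Suppose that the family $\mathcal P$ of paths in $S$ joining $u_0$ to $u_1$ is nonempty and that*

$$c:=\inf_{\xi\in\mathcal P}\max_t\Phi(\xi(t))>\max\{\Phi(u_0),\Phi(u_1)\}.$$

*If $\Phi$ satisfies $(PS)_c$ on $S$, then it has a critical point on $S$ at level $c$.*

*Proof.* The weak slope $|d\Phi|(u)$ of $\Phi|_S$ is the supremum of the numbers $\lambda\ge0$ with the following property. There is a continuous $S$-valued map $H(v,t)$, defined for $v\in S$ near $u$ and small $t\ge0$, such that

$$\|H(v,t)-v\|\le t,\qquad \Phi(H(v,t))\le\Phi(v)-\lambda t.$$

We use the mountain pass theorem for continuous functions on complete metric spaces [3, 4]. Under the stated geometry, it gives $u$ with $\Phi(u)=c$ and $|d\Phi|(u)=0$, provided every sequence with $\Phi(u_n)\to c$ and $|d\Phi|(u_n)\to0$ has a convergent subsequence. It is therefore enough to prove

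$$\Phi^D(u;z)\ge-|d\Phi|(u)\,\|z\|\qquad(u\in S,\ z\in T_uS).\tag{3.1}$$

For both classes of costs, $\Phi$ is locally Lipschitz, and $\Phi^D$ is the one-sided directional derivative and is jointly upper semicontinuous. Let $z\in T_uS$ satisfy $\|z\|<1$ and $\Phi^D(u;z)<-\lambda<0$. Put $H(v,t)=\Theta(v,tz)$. Near $(u,0)$ the velocity $\partial_tH=z+B(H)z$ is close to $z$. So $\|\partial_tH\|<1$ and $\Phi^D(H;\partial_tH)<-\lambda$ there. Integration gives $|d\Phi|(u)\ge\lambda$, and (3.1) follows by homogeneity. □

*Remark 3.2.* Some restriction on a Lipschitz cost is necessary. On $S=\mathbb R$, the function $-|x|$ satisfies (PS) and has no critical point. For this function $\Phi^D(0;\cdot)$ differs from Clarke's derivative, so the identity in [9, Example 2.1] requires an additional assumption.

Suppose now that $\omega$ is not Osgood. For $0<\eta\le1$ set

$$\omega_\eta(s)=\omega(\min\{s,\eta-s\}),\qquad \kappa=\int_0^\eta\frac{ds}{\omega_\eta(s)}.$$

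Then $\kappa\to0$ as $\eta\to0$. We always take $\eta$ so small that $\kappa\le1$ and $\kappa\omega(1)\le1$. Define an even function $\gamma:\mathbb R\to[0,\eta]$ by

$$\int_0^{\gamma(t)}\frac{ds}{\omega_\eta(s)}=\kappa\min\{|t|,1\}.$$

It vanishes only at $0$ and equals $\eta$ for $|t|\ge1$. It is $C^1$, with

$$\gamma'(t)=\kappa\,\operatorname{sign}(t)\,\omega_\eta(\gamma(t)),\qquad |\gamma'|\le\kappa\omega(1),\qquad |\gamma'(t)-\gamma'(s)|\le2\kappa\omega(|t-s|).\tag{3.2}$$

The last bound holds because $\gamma$ is $1$-Lipschitz and $\omega$ is subadditive. When $s$ and $t$ have opposite signs, compare both with $0$.

EXAMPLE 3.3. Theorem 3.1 fails for every non-Osgood modulus whenever $\dim X\ge2$. Write $X=E\times\mathbb R$, take $\ell\in E^*$ of norm one, and set

$$\rho(x)=\eta-\gamma(\ell(x)),\qquad S=\{(x,\pm\rho(x)):x\in E\},\qquad \Phi(x,y)=\|x\|.$$

By (3.2), $\|\rho'\|\le\min\{1,\omega(\rho)\}$. Thus the two sheets are tangent where they meet, and the tangent cones are the graphs of $B(x,\pm\rho(x))=\pm\rho'(x)$. The map $B$ is $\omega$-continuous on each sheet. For $v,w$ on opposite sheets, both $\|B(v)\|$ and $\|B(w)\|$ are at most $\omega(\|v-w\|)$. Hence (H$_\omega$) holds.

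If $v=(x,y)\in S$ and $x\ne0$, the tangent vector $z=-(x,B(v)x)/\|x\|$ has $\|z\|\le2$ and $\Phi^D(v;z)=-1$. So (PS) holds, and the only critical points are the minimizers $(0,\pm\eta)$. They can be joined in $S$. Every joining path meets $\{y=0\}$, where $\|x\|\ge1$. The mountain pass level is thus at least $1$, and it is not critical.

## 4. A Constraint Set without Surfaces

We show that Theorem 2.3(b) admits no weaker modulus, and that its assumption on the space cannot be dropped.

Every infinite-dimensional Banach space $Y$ contains a normalized basic sequence [10, Theorem 1.a.5]. Denote its closed span by $Z$. Its coordinate functionals, marked by a star, extend to $Y$ with norms bounded by some $K\ge1$. The coordinates of any element of $Z$ tend to zero and determine that element.

THEOREM 4.1. *Let $X$ be an infinite-dimensional Banach space and $\omega$ a modulus that is not Lipschitz. There is a set $S\subset X$ satisfying* (H$_\omega$) *such that:*

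(i) *every $T_vS$ is two-dimensional, and each tangent vector is the velocity of a $C^1$ curve in $S$;*

(ii) *a homeomorphism of $X$ maps a closed linear subspace onto $S$;*

(iii) *$S$ contains no two-dimensional $C^1$ submanifold of $X$.*

*If $X$ contains an isomorphic copy of $c_0$, the same holds for $\omega(s)=s$.*

The construction starts from the nonintegrable system $dy=b(x_1)\,dx_2$, where $b$ is a vector-valued function of Takagi type. This system has many local first integrals. We add coordinates that oscillate rapidly as functions of these first integrals. They remain differentiable along solutions and eliminate every other tangent direction.

*Proof.* Write $X=\mathbb R^2\times Y$, with points $v=(x_1,x_2,y)$. Split a normalized basic sequence of $Y$ into three sequences $(e_n)$, $(f_n)$, $(g_n)$, and let $Y_1$ be the closed span of $(e_n)$.

Since $\omega(s)/s\to\infty$ as $s\to0$, there is a strictly decreasing sequence $(\varepsilon_n)$ of negative integer powers of $2$ with $\sum\varepsilon_n/\omega(\varepsilon_n)<\infty$. The monotonicity of $\omega(s)$ and of $s/\omega(s)$ gives

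$$\sum_n\min\{s,\varepsilon_n\}\le\omega(s)\sum_n\frac{\varepsilon_n}{\omega(\varepsilon_n)}\qquad(s\ge0).\tag{4.1}$$

*Step 1: local first integrals.* Put

$$b_n(t)=\begin{cases}\operatorname{dist}(t,\varepsilon_n\mathbb Z),&n\text{ even},\\ \operatorname{dist}(t-\tfrac13,\varepsilon_n\mathbb Z),&n\text{ odd},\end{cases}\qquad b(t)=\sum_nb_n(t)e_n.$$

These functions have the following property.

(∗) For every $t$ and $j$, there are infinitely many $k$ such that one of $b_j-b_k$, $b_j+b_k$ is constant near $t$.

Indeed, a corner $t$ of $b_j$ is a corner of each $b_k$ with $k>j$ of the same parity. Near $t$, each of these functions has the form $\mathrm{const}\pm|\cdot-t|$. If $t$ is not a corner of $b_j$, choose a parity for which no $b_k$ has a corner at $t$. This is possible because $1/3$ is not dyadic. Then $b_j$ and each such $b_k$ are affine near $t$ with slope $\pm1$.

Consider all quadruples $(j,k,s,I)$, where $s=\pm1$ and $I$ is a nonempty bounded open interval with rational endpoints on which $b_j-sb_k$ is constant. List them as $(j_n,k_n,s_n,I_n)$ so that **each quadruple occurs infinitely often**. Let $a_n\in[-1,1]$ be the corresponding constant, and define

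$$\ell_n(v)=e_{j_n}^*(y)-s_ne_{k_n}^*(y)-a_nx_2.$$

These functionals are uniformly bounded. Choose a smooth function $\chi_n$, depending only on $I_n$, that is positive on $I_n$, vanishes elsewhere, and satisfies $|\chi_n|,|\chi_n'|,|\chi_n''|\le1$.

*Step 2: the set.* With $R_n(\theta)=(\cos\theta)f_n+(\sin\theta)g_n$, define

$$F(v)=\sum_n\varepsilon_n\chi_n(x_1)R_n\Big(\frac{\ell_n(v)}{\varepsilon_n}\Big),\qquad G(v)=\sum_n\varepsilon_n\chi_n'(x_1)R_n\Big(\frac{\ell_n(v)}{\varepsilon_n}\Big).$$

In each of the series $b$, $F$, $G$, the $n$th term has norm at most $2\varepsilon_n$, and its Lipschitz constant is bounded independently of $n$. By (4.1), all three maps are $\omega$-continuous.

The maps $F$ and $G$ depend only on $x_1,x_2$ and the coordinates $e_j^*(y)$, while $e_j^*\circ F=0$. Therefore $\Psi(v)=v+(0,F(v))$ is a homeomorphism of $X$, with inverse $v\mapsto v-(0,F(v))$. Moreover, $G\circ\Psi=G$ and $\ell_n\circ\Psi=\ell_n$. Set

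$$S=\Psi(\mathbb R^2\times Y_1),\qquad B(v)h=h_1G(v)+h_2b(x_1).$$

Then $S$ is closed, (ii) holds, and $B$ is $\omega$-continuous.

*Step 3: the graph of $B(v)$ is tangent.* For $(x,y)\in\mathbb R^2\times Y_1$ and $h\in\mathbb R^2$, consider the curve

$$\xi(t)=\Big(x+th,\ y+h_2\int_0^tb(x_1+\tau h_1)\,d\tau\Big)$$

in $\mathbb R^2\times Y_1$. We have

$$\frac d{dt}\ell_n(\xi(t))=h_2\,(b_{j_n}-s_nb_{k_n}-a_n)(x_1+th_1),$$

which vanishes whenever $\chi_n(x_1+th_1)\ne0$. Hence the derivative of the $n$th term of $F\circ\xi$ is $h_1$ times the $n$th term of $G\circ\xi$. By uniform convergence, $(F\circ\xi)'=h_1G\circ\xi$. So $\Psi\circ\xi$ is a $C^1$ curve in $S$ with velocity $(h,B(\Psi\circ\xi)h)$.

*Step 4: there are no other tangent vectors.* Let $(h,w)\in T_vS$ and $d=w-B(v)h$. Since $S\subset\mathbb R^2\times Z$, we have $d\in Z$. On $S$,

$$f_n^*(y)+i\,g_n^*(y)=\varepsilon_n\chi_n(x_1)\exp(i\ell_n(v)/\varepsilon_n).$$

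Both sides are smooth functions on $X$, so their differentials at $v$ agree on $T_vS$. By Step 3 and linearity, they also agree on $(0,d)=(h,w)-(h,B(v)h)$. Taking absolute values gives

$$|f_n^*(d)+i\,g_n^*(d)|=\chi_n(x_1)\,|e_{j_n}^*(d)-s_ne_{k_n}^*(d)|.\tag{4.2}$$

The left side tends to zero. The right side depends only on the $n$th quadruple, and every quadruple recurs infinitely often. Hence both sides vanish for all $n$. In particular, $f_n^*(d)=g_n^*(d)=0$.

Now fix $j$ and apply (∗) at $t=x_1$. By (4.2), $|e_j^*(d)|=|e_k^*(d)|$ for infinitely many $k$, so $e_j^*(d)=0$. Thus $d=0$. This proves (H$_\omega$) and (i).

*Step 5: there are no surfaces.* A two-dimensional $C^1$ submanifold contained in $S$ would have tangent planes $T_vS$. Locally it would be the graph of a $C^1$ map $\varphi$ over a rectangle, with $\varphi'(x)=B(x,\varphi(x))$. The function $\psi=e_1^*\circ\varphi$ would satisfy

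$$\partial_1\psi=0,\qquad \partial_2\psi=b_1(x_1).$$

Then $b_1$ would be constant on an interval, which it is not. This proves (iii).

Finally, if $X$ contains $c_0$, so does its finite-codimensional subspace $Y$. Take the basic sequence equivalent to the unit basis of $c_0$, and take $\varepsilon_n=2^{-n}$. The coordinates of $b$, $F$, $G$ are uniformly Lipschitz, so these maps are Lipschitz. The rest of the proof is unchanged. □

*Remark 4.2.* If $\omega$ is Osgood but not Lipschitz, Theorem 3.1 applies to this set although it has no integral manifold. By Theorem 2.3(c), this cannot occur in finite codimension.

## 5. A Totally Disconnected Constraint Set

In finite codimension, feasible curves exist for every modulus, by Theorem 2.3(a). In infinite codimension, the failure of Osgood's condition allows all nontrivial connected subsets to disappear.

THEOREM 5.1. *Let $E\ne\{0\}$ be a separable Banach space, $Y$ an infinite-dimensional Banach space, and $\omega$ a non-Osgood modulus. There is a closed, totally disconnected set $S\subset E\times Y$, projecting onto $E$, whose tangent cones are the graphs of an $\omega$-continuous map $B:S\to L(E,Y)$. Moreover, $\|y\|\le\frac12$ and $\|B(x,y)\|\le1$ on $S$.*

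We first build a closed union of disjoint short arcs, in which each endpoint receives its missing tangent direction from neighbouring arcs.

Let $\Sigma$ be the set of finite sequences of positive integers, including the empty sequence. Write $\sigma n$ for $\sigma$ followed by $n$, and let $\delta_\sigma$ be the unit vectors of $\ell_1(\Sigma)\subset c_0(\Sigma)$. Put

$$k_\emptyset=0,\qquad k_{\sigma n}=k_\sigma+(-1)^n,\qquad I_\sigma=[k_\sigma-1,k_\sigma+1].$$

These intervals cover $\mathbb R$. With $\eta,\kappa,\gamma$ as in Section 3, let $\beta_n=\gamma+2^{-n}(\eta-\gamma)$. Define $\varphi_\emptyset\equiv\eta\delta_\emptyset$ on $I_\emptyset$, and

$$\varphi_{\sigma n}(t)=(\eta-\beta)\delta_\sigma+\beta\delta_{\sigma n},\qquad \beta=\beta_n(t-k_{\sigma n}),\quad t\in I_{\sigma n}.\tag{5.1}$$

Note that $\|\varphi_\tau\|_1=\eta$. At both ends of $I_\tau$ we have $\varphi_\tau=\eta\delta_\tau$ and $\varphi_\tau'=0$.

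Let $C_\tau$ be the graph of $\varphi_\tau$. These compact arcs are disjoint, since $\tau$ is the longest index in the support of $\varphi_\tau(t)$. Regard $\Gamma=\bigcup_\tau C_\tau$ as a subset of $\mathbb R\times c_0(\Sigma)$, with distance $d$. For $p=(t,\varphi_\tau(t))$ write $m(p)=\varphi_\tau'(t)$, and put $L=2\kappa\omega(1)+2\eta$.

LEMMA 5.2. *The set $\Gamma$ has the following properties.*

(a) *$\|m(p)\|_1\le L$ and $\|m(p)-m(q)\|_1\le8\kappa\omega(d(p,q))$.*

(b) *$\Gamma$ is closed, and $T_p\Gamma\subset\mathbb R(1,m(p))$.*

(c) *Points on different arcs are separated by a relatively open and closed subset of $\Gamma$.*

(d) *For each $p=(t,y)\in\Gamma$ there is a map $s_p:\mathbb R\to\ell_1(\Sigma)$, differentiable at $0$, such that*

$$(t+h,s_p(h))\in\Gamma,\qquad \|s_p(h)-y\|_1\le L|h|,\qquad s_p'(0)=m(p).$$

*Proof.* Set $\mu(p)=\min\{\beta,\eta-\beta\}$ on the arcs (5.1), and $\mu=0$ on $C_\emptyset$. On any arc other than $C_{\sigma n}$, at least one of the coordinates $\sigma$, $\sigma n$ vanishes. Hence

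$$\mu(p)\le d(p,q)\quad\text{if $p$ and $q$ lie on different arcs}.\tag{5.2}$$

(a) The first bound follows from (3.2), as does the second for points on one arc. Since $\gamma\le\beta_n$ and $\eta-\gamma\le2(\eta-\beta_n)$, (3.2) also gives $\|m(p)\|_1\le4\kappa\omega(\mu(p))$. Together with (5.2), this covers points on different arcs.

(b) Let $p_i=(t_i,y_i)\in\Gamma$ converge to $p=(t,y)$. After passing to a subsequence, either all $p_i$ lie on one arc or they lie on pairwise different arcs $C_{\tau_i}$. In the first case $p$ lies on that arc, and any tangent vector generated by $(p_i)$ is a multiple of $(1,m(p))$.

In the second case, (5.2) gives $\mu(p_i)\to0$. In the supremum norm, $y_i$ is within $\mu(p_i)$ of a point $\eta\delta_{\sigma_i}$, where $\sigma_i$ is $\tau_i$ or its parent. Distinct points of this form are $\eta$ apart, so $\sigma_i$ is eventually a fixed $\sigma$. For large $i$ we then have $\tau_i=\sigma n_i$ with distinct $n_i$, and

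$$y=\eta\delta_\sigma,\qquad y_i-y=\alpha_i(\delta_{\sigma n_i}-\delta_\sigma),\qquad \gamma(t_i-k_{\sigma n_i})\le\alpha_i\to0.$$

It follows that $t=k_\sigma\pm1$. So $p$ is an endpoint of $C_\sigma$, and $m(p)=0$. If $(y_i-y)/\lambda_i$ converges in $c_0(\Sigma)$, its coordinate at $\sigma n_i$ tends to zero. Thus $\alpha_i/\lambda_i\to0$ and the limit is zero. This proves both assertions.

(c) For $\tau=\sigma n$, let $U_\tau$ be the union of the arcs whose indices begin with $\tau$. Consider the supremum of $|y_\nu|$ over all $\nu$ beginning with $\tau$. This continuous function is at least $2^{-n}\eta$ on $U_\tau$ and vanishes on $\Gamma\setminus U_\tau$. So $U_\tau$ is open and closed. Of two distinct indices, one is not an initial segment of the other, and its set $U_\tau$ separates the two arcs.

(d) Let $p\in C_\tau$ and $\theta=\operatorname{dist}(t+h,I_\tau)$. If $\theta=0$, take $s_p(h)=\varphi_\tau(t+h)$. If $\theta>1$, use any point of $\Gamma$ over $t+h$; then $\|s_p(h)-y\|_1\le2\eta\le L|h|$.

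If $0<\theta\le1$, choose $n$ such that $2^{-n}\le\theta^2$ and $k_{\tau n}$ is the end of $I_\tau$ nearest to $t+h$. Take $s_p(h)=\varphi_{\tau n}(t+h)$. Then

$$\|s_p(h)-\eta\delta_\tau\|_1\le2\gamma(\theta)+2\eta\theta^2\le L\theta,$$

while $\|\eta\delta_\tau-y\|_1\le L(|h|-\theta)$. This proves the required bound. Differentiability at $0$ is clear when $t$ is interior to $I_\tau$. At an endpoint it follows from $2\gamma(\theta)+2\eta\theta^2=o(\theta)$. □

We now place rescaled copies of $\Gamma$ in separate blocks of coordinates. Shkarin [14] uses this kind of condensation for differential equations. Since Lemma 5.2 bounds $\ell_1$ norms in terms of $c_0$ distances, we need no unconditional basis.

*Proof of Theorem 5.1.* Choose $\ell_j\in E^*$ with $\|\ell_j\|\ge1$ and $\sup_j|\ell_j(x)|=\infty$ for every $x\ne0$. The positive integer multiples of a separating sequence of unit functionals will do. Take copies $\Gamma_j$ of $\Gamma$, with parameters $\eta_j$ so small that

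$$\sum_j(\kappa_j+L_j)\|\ell_j\|^2\le1.\tag{5.3}$$

In particular, $\sum\eta_j\le\frac12$.

Index a normalized basic sequence of $Y$ as $(e_{j,\sigma})$, with $Z$ and $K$ as in Section 4. Define $J_j:\ell_1(\Sigma)\to Z$ by $J_j\delta_\sigma=e_{j,\sigma}$, and $P_j:Z\to c_0(\Sigma)$ by $P_jy=(e_{j,\sigma}^*(y))_\sigma$. Then $\|J_j\|\le1$ and $\|P_j\|\le K$. Put $p_j(x,y)=(\ell_j(x),P_jy)$ and

$$S=\{v\in E\times Z:\ p_j(v)\in\Gamma_j\text{ for all }j\}.$$

This set is closed. Comparing coordinates shows that it consists exactly of the points $(x,\sum J_jy_j)$ with $(\ell_j(x),y_j)\in\Gamma_j$. Hence it projects onto $E$, and $\|y\|\le\frac12$ on it. Define

$$B(v)h=\sum_j\ell_j(h)\,J_jm_j(p_j(v)).$$

We have $d(p_j(v),p_j(w))\le K\|\ell_j\|\,\|v-w\|$. By Lemma 5.2(a), (2.1) and (5.3),

$$\|B(v)\|\le1,\qquad \|B(v)-B(w)\|\le8K\omega(\|v-w\|).$$

If $(h,w)\in T_vS$, then $w\in Z$ and $p_j(h,w)$ is tangent to $\Gamma_j$ at $p_j(v)$. Lemma 5.2(b) gives $P_jw=P_jB(v)h$ for all $j$, so $w=B(v)h$.

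Conversely, given $v=(x,y)\in S$ and $h\in E$, the points

$$v_t=\Big(x+th,\ \sum_jJ_js_{p_j(v)}(t\ell_j(h))\Big)$$

lie in $S$. By Lemma 5.2(d), (5.3) and dominated convergence, $(v_t-v)/t\to(h,B(v)h)$. Thus $T_vS$ is the graph of $B(v)$.

Finally, let $v_1=(x_1,y_1)$ and $v_2=(x_2,y_2)$ be distinct points of $S$. If $x_1\ne x_2$, choose $j$ with $|\ell_j(x_1-x_2)|>2$. Otherwise choose $j$ with $P_jy_1\ne P_jy_2$. Each arc is a graph over an interval of length $2$, so in either case $p_j(v_1)$ and $p_j(v_2)$ lie on different arcs. By Lemma 5.2(c), an open and closed subset of $S$ separates $v_1$ from $v_2$. □

## 6. Application to the Minimization Problem

We turn the last example into a problem that satisfies (H) and (PS) and has a single critical point, but admits no continuous feasible motion.

THEOREM 6.1. *Let $E$, $Y$, $\omega$ be as in Theorem 5.1, and let $\Phi(x,y)=\|x\|$. There is a set $\tilde S\subset E\times Y$ satisfying* (H$_\omega$), *with all tangent cones isomorphic to $E$, such that:*

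(i) *$\Phi$ satisfies* (PS) *on $\tilde S$, and the minimizer $0$ is its only critical point;*

(ii) *$\tilde S$ is connected, while $\tilde S\setminus\{0\}$ is totally disconnected;*

(iii) *every path in $\tilde S$ is constant.*

*Proof.* Keep $S$, $B$ and $\ell_j$ from the preceding proof, and take $\gamma$ as in (3.2). With $\phi(t)=t^2/(1+t^2)$, put

$$Q(x)=\sum_{j\ge1}2^{-j}\phi\big(\ell_j(x)/\|\ell_j\|\big),\qquad \rho=\gamma\circ Q.$$

Here $\|Q'\|\le1$ and $Q'$ is Lipschitz. So $\rho$ is a $C^1$ function with values in $[0,1]$ that vanishes only at $0$. Its derivative is $\omega$-continuous and satisfies $\|\rho'\|\le\min\{1,\omega(\rho)\}$. Define

$$\Pi(x,y)=(x,\rho(x)y),\qquad \tilde S=\Pi(S).$$

The map $\Pi$ is a $C^1$ diffeomorphism of $\{x\ne0\}$, and $\|\rho(x)y\|=o(\|x\|)$ uniformly on $S$ as $x\to0$. Since $S$ projects onto $E$, it follows that $\tilde S$ is closed and $T_0\tilde S=E\times\{0\}$. At every point, including $0$, the tangent cone is the graph of

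$$\tilde B(\Pi v)h=\rho(x)B(v)h+(\rho'(x)h)\,y,\qquad v=(x,y)\in S.$$

In particular, $\|\tilde B\|\le2$.

To check the modulus, let $v_1,v_2\in S$ and $\delta=\|\Pi v_1-\Pi v_2\|$. Then $\rho(x_1)\|y_1-y_2\|\le\delta$, and so $\rho(x_1)\|v_1-v_2\|\le2\delta$. Since $\rho\le1$ and $\|y_1-y_2\|\le1$, (2.1) gives

$$\rho(x_1)\|B(v_1)-B(v_2)\|\le8K\omega(2\delta),\qquad \|\rho'(x_1)\|\,\|y_1-y_2\|\le\omega(\delta).$$

The remaining terms of $\tilde B(\Pi v_1)-\tilde B(\Pi v_2)$ are bounded by

$$|\rho(x_1)-\rho(x_2)|+\|\rho'(x_1)-\rho'(x_2)\|\le C\omega(\delta).$$

Thus (H$_\omega$) holds.

A nonzero point $v=(x,y)\in\tilde S$ has $x\ne0$. The tangent vector $z=-(x,\tilde B(v)x)/\|x\|$ satisfies $\|z\|\le3$ and $\Phi^D(v;z)=-1$. So every sequence as in the definition of $(PS)_c$ is eventually $0$, and (i) follows.

Let $U$ be a nonempty open and closed subset of $\tilde S$. It has the same tangent cones as $\tilde S$, so $\Phi$ satisfies (PS) on $U$. By [9, Theorem 2.4], $U$ contains a critical point, which must be $0$. Hence $\tilde S$ is connected. The set $\tilde S\setminus\{0\}$ is homeomorphic to a subset of $S$, which proves (ii).

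A path in $\tilde S$ is constant on each component of the open set of times at which it is nonzero. By continuity, such a component is also closed, so it is the whole interval. This proves (iii). □

The topological phenomenon in (ii) goes back to Knaster and Kuratowski [8]. Here it is compatible with tangent spaces that are Hölder continuous with any prescribed exponent below $1$.

Combining Theorems 2.3, 3.1, 4.1 and 5.1 with Example 3.3 gives the two thresholds.

COROLLARY 6.2. *Let $X$ be an infinite-dimensional Banach space and $\omega$ a modulus. Let $\mathcal S_\omega$ be the class of subsets of $X$ that satisfy* (H$_\omega$) *and have nonzero tangent cones.*

(a) *The following are equivalent: $\omega$ is Osgood; every set in $\mathcal S_\omega$ contains a nonconstant path; the mountain pass assertion of Theorem 3.1 holds on every set in $\mathcal S_\omega$.*

(b) *If $X$ has the Radon–Nikodým property, the following are equivalent: $\omega$ is Lipschitz; every set in $\mathcal S_\omega$ is a union of integral manifolds; every set in $\mathcal S_\omega$ has at least one integral manifold.*

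In (b) we use that $Y$ is isomorphic to a closed subspace of $X$, and so inherits the Radon–Nikodým property.

*Remark 6.3.* (a) By Theorem 6.1(iii), every deformation of $\tilde S$ is stationary, so every continuous function on it has weak slope identically zero. The tangential condition of [9] nevertheless singles out the minimizer. Thus the use of Ekeland's principle in [9] cannot be replaced by a descent flow on the constraint set.

(b) For Lipschitz moduli, integral manifolds always exist when $X$ has the Radon–Nikodým property, and can fail to exist when $X$ contains $c_0$. We have not decided the case of spaces that lack the Radon–Nikodým property and contain no copy of $c_0$.
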